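# Distortion-free Watermarks Without Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many edits a distortion-free watermark can survive when the user may also reorder tokens for free. The position-keyed watermarks of Kuditipudi, Thickstun, Hashimoto and Liang can fail with no edits at all. For responses of length $m$ over at least $32m$ tokens, every such watermark has a model on which a random shuffle reduces its power at level $\delta$ to at most $\sqrt{6\delta}$. We construct a model-agnostic watermark that is exactly distortion-free for one response per key and whose detector reads only the set of tokens in the text. For every language model, against a user who sees the response but not the key, it survives any reordering together with $m\beta-15\sqrt{m\log(1/\delta)}$ insertions and deletions. Here $\beta$ is an explicit function of the response's next-token probabilities. If the model has independent tokens and duplicates can be added or removed for free, then no distortion-free watermark survives $m\beta+\sqrt{2m\log(1/\delta)}$ edits, even one tailored to the model. If every copy of a token is charged and the tokens are i.i.d., a second watermark is optimal up to $O(m^{3/4}\sqrt{\log(1/\delta)})$ edits.

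## 1 Introduction

A watermark can attribute text to a language model only if it outlasts what people do to the text before publishing it. Kuditipudi et al. [1] ask three things of a watermark. It should be **distortion-free**, leaving the law of the response unchanged. It should be **agnostic**, so that the detector needs neither the model nor the prompt. And it should be **robust** to editing. Their watermarks spend one element of a random key sequence on each position, and their detector aligns the text with that sequence.

Alignment ties robustness to edit distance, which charges heavily for moving material around. Yet moving material takes a user little effort. We therefore make reordering free, and ask how many insertions and deletions a watermark can withstand on top of it. Write $m$ for the response length, $\delta$ for the error probability, and $\ell=\log(1/\delta)$. We prove four results.

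1. **Keying by position is not enough** (Theorem 2). Suppose the vocabulary has at least $32m$ tokens. For any decoder and any test in the framework of [1], there is a model on which a random shuffle leaves power at most $\sqrt{6\delta}$.
2. **Keying by token suffices** (Theorems 5 and 7). We give a distortion-free, agnostic watermark with a one-pass detector. On every model it survives any reordering plus $m\beta-15\sqrt{m\ell}$ edits made without the key. The *lexical potential* $\beta$ is an order-free counterpart of the watermark potential of [1]. It is at least $1/2$ on the models of the first result.
3. **The leading term is exact** (Theorem 3). For models with independent tokens, with duplicates free, $m\beta+\sqrt{2m\ell}$ edits remove every distortion-free watermark. Knowing the model thus helps by at most $O(\sqrt{m\ell})$ edits. A version of the bound covers some dependent models, for agnostic watermarks that generate without lookahead.
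4. **Duplicates can also be protected** (Theorem 8). For i.i.d. tokens, with every inserted or deleted copy charged, we determine the optimal number of edits up to $O(m^{3/4}\sqrt\ell)$. An agnostic watermark attains it even if the user knows the key.

The main construction is a raffle. The key gives each token a Poisson number of tickets, and the generator releases them gradually as the model assigns probability to the token. Filler tickets make each draw an exact sample. We choose the release schedule so that every token the optimal attack must touch carries the same expected evidence, and no token carries more. This is why the upper and lower bounds have the same leading constant.

### 1.1 Related work

Our setting is that of [1], whose bound for insertions and deletions is informative at edit rates $O(1/\log k)$, where $k$ is the block length. When $\beta$ is bounded below, Theorem 7 gives a constant rate as well as invariance to order.

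Scoring tokens against one fixed table is the idea of the Unigram watermark of Zhao et al. [2], a variant of the watermark of Kirchenbauer et al. [3]. Its detector ignores order, but its generator biases the text. Diaa et al. [4] use a fixed keyed set to obtain robustness to reordering in a semantic watermark.

Pseudorandom codes [5] give watermarks that are computationally undetectable over many responses, which ours are not. The closest to our work are the indexing codes of Golowich and Moitra [6], which also store information in the set of symbols that occur. Their watermark tolerates a constant edit rate under a cryptographic assumption, provided the entropy per token is a constant fraction of the logarithm of the vocabulary size. Mazor et al. [7] treat constant entropy under random edits. Sharp robustness thresholds in terms of alphabet size appear in [8, 9]. Our thresholds depend on the model, and to our knowledge no earlier work determines them under reordering.

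The sampler of Section 2.5 is not new. It is the next reaction method of Gibson and Bruck [10], which de Mijolla et al. [11] developed for language models as recycled Gumbel noise, in order to make responses more consistent. Memoryless races and Poisson processes also appear in recent watermarks [12, 13]. Our contribution in that section is the detector and its optimality. A single draw of our raffle resembles fair contention resolution [14]. The cycle expansion used for Theorem 2 is a known technique for permutation mixtures [15, 16].

## 2 Methodology and theoretical analysis

Let $\mathcal V=[N]$ be the vocabulary and $p$ an autoregressive model. For a response $y\in\mathcal V^m$ of positive probability, write $\mu_i=p(\cdot\mid y_{:i-1})$. The model has *independent tokens* if each $\mu_i$ depends only on $i$. Throughout, $0<\delta\le 1/e$ and $\ell=\log(1/\delta)$.

### 2.1 Protocol details

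The provider and the detector share a random key $\xi$. The provider generates $Y\in\mathcal V^m$ from $\xi$ and private randomness. The user sees $Y$ and publishes $\tilde Y$. As in [1], $\tilde Y$ is conditionally independent of $\xi$ given $Y$, but the user may know the model and has unlimited computation.

The detector returns $\hat p=\mathtt{detect}(\tilde Y,\xi)$. We always require this to be a valid $p$-value: $\mathbb P(\mathtt{detect}(y,\xi)\le t)\le t$ for every fixed string $y$ and every $t\in[0,1]$.

A watermark is *distortion-free* if $Y$ has law $p$, averaging over the key and the private randomness. It is *agnostic* if the key distribution and the detector do not depend on $p$. It is *online* if the generator learns about $p$ only by receiving $\mu_i$ at step $i$.

Let $S(y)$ be the set of tokens in $y$, and let $x_v(y)$ be the number of copies of $v$. We measure the user's effort by
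$$
d_{\rm bag}(y,\tilde y)=\sum_v|x_v(y)-x_v(\tilde y)|
\qquad\text{or}\qquad
d_{\rm set}(y,\tilde y)=|S(y)\,\triangle\,S(\tilde y)|.
$$
The first counts insertions and deletions when reordering is free. The second also makes duplicates free. Thus $d_{\rm set}\le d_{\rm bag}\le d_{\rm edit}$, where $d_{\rm edit}$ is the insertion and deletion distance of [1]. A robustness guarantee for $d_{\rm set}$ holds for all three.

### 2.2 Terminology: lexical potential

The *exposure* of token $v$ after $i$ steps, and its capped odds, are
$$
q_i(v)=1-\prod_{j\le i}(1-\mu_j(v)),\qquad
b_i(v)=\min\Big\{1,\frac{q_i(v)}{1-q_i(v)}\Big\}.
$$
Here $q_0=b_0=0$, and $b_i(v)=1$ if $q_i(v)=1$.

**Definition (lexical potential).** The *weight* of token $v$ is
$$
f_v(y)=\begin{cases}
\min\Big\{1,\ \dfrac{1-b_{i-1}(v)}{\mu_i(v)}-1\Big\}&\text{if $v$ first occurs in $y$ at position $i$},\\[2mm]
-b_m(v)&\text{if }v\notin S(y).
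\end{cases}
$$
The *lexical potential* of $y$ is $\beta(y)=\frac1m\sum_{v\in S(y)}f_v(y)$.

All weights lie in $[-1,1]$. A token first occurring at position $i$ has weight $1$ if it is early, meaning $q_i(v)\le1/2$. It has weight $-1$ if it is late, meaning $q_{i-1}(v)\ge1/2$.

For comparison, the watermark potential of [1] is $\alpha(y)=\frac1m\sum_i(1-\mu_i(y_i))$. The inequality $1/\mu\ge2-\mu$ gives
$$
m\beta(y)\ge\sum_{i:\ y_i\notin S(y_{:i-1})}\big(1-\mu_i(y_i)-2b_{i-1}(y_i)\big).
$$
So $\beta$ retains the contribution to $\alpha$ of each new token, less a penalty for its earlier exposure.

Call a model *non-repeating* if no token has positive probability at two steps of the same response. For such models $f_{y_i}=\min\{1,1/\mu_i(y_i)-1\}$, and hence $\alpha\le\beta\le2\alpha$.

Both our main construction and its converse use the fact that the weights are martingales. The proof is in Appendix A.

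**Lemma 1.** *Let $c_i(v)=(b_i(v)-b_{i-1}(v))/\mu_i(v)$ if $v\notin S(y_{:i-1})$ and $\mu_i(v)>0$, and let $c_i(v)=0$ otherwise. Then $c_i(v)$ depends only on $y_{:i-1}$ and lies in $[0,2]$, and*
$$
f_v(y)=\sum_{i=1}^m c_i(v)\big(\mathbf 1\{y_i=v\}-\mu_i(v)\big).\tag{1}
$$

In particular $\mathbb E f_v(Y)=0$, so $\mathbb E[m\beta(Y)]=\mathbb E\sum_{v\notin S(Y)}b_m(v)$. For independent tokens this becomes
$$
\mathbb E[m\beta(Y)]=\sum_v\min\{q_m(v),1-q_m(v)\}.
$$

### 2.3 Limits on robustness to reordering

Call a watermark *position-keyed* if it has the following form. The key consists of $n\ge m$ i.i.d. elements, and $Y_i=\Gamma(\xi_{i+\tau},\mu_i)$, where $\tau$ is a fixed or independent random cyclic shift. The decoder $\Gamma$ satisfies $\mathbb P(\Gamma(\xi_1,\mu)=v)=\mu(v)$ for all $\mu$ and $v$. The decoder, key distribution and detector are otherwise arbitrary, but do not depend on the model. This is the framework of [1].

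**Theorem 2.** *Let $N\ge32m$. For every position-keyed watermark and every $\delta$, there is a model with independent tokens such that $\beta(Y)\ge1/2$ almost surely, and a uniformly random reordering $\tilde Y$ of $Y$ satisfies*
$$
\mathbb P(\hat p\le\delta)\le\sqrt{6\delta}.
$$

The bound does not grow with $m$. The proof, in Appendix B.1, also covers the variant of inverse transform sampling in [1] that shares one permutation across positions.

We next bound the robustness of watermarks of any design. Call a model *foreseeable* if each token can be labelled *common* or *rare* so that, almost surely,

- every rare token that occurs has weight $1$, and
- every common token that is absent has weight $-1$.

The label must be chosen from $Y_{:i-1}$ at the first step $i$ at which the token has positive probability. Tokens that never have positive probability are rare.

Models with independent tokens are foreseeable: label $v$ common when $q_m(v)>1/2$. Non-repeating models are foreseeable too, however strongly later tokens depend on earlier ones: label $v$ common when it is offered with probability above $1/2$.

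**Theorem 3.** *Let $p$ be foreseeable, and let the user publish the common tokens in sorted order. For every distortion-free watermark, with probability at least $1-\delta$,*
$$
d_{\rm set}(Y,\tilde Y)\le m\beta(Y)+\sqrt{2m\ell}.\tag{2}
$$
*Moreover:*

*(a) If $p$ has independent tokens, then $\mathbb P(\hat p\le\delta)\le\delta$, even if the watermark is tailored to $p$.*

*(b) If the watermark is online, agnostic and distortion-free for all models, then $\mathbb P(\hat p\le\delta)\le(3m+1)\delta$ for some model obtained from $p$ by permuting the vocabulary.*

*If $p$ is non-repeating, then (2) also holds for $d_{\rm bag}$.*

Permuting the vocabulary preserves foreseeability and the law of $\beta(Y)$. We prove the theorem in Appendix B.2. The next example shows that any guarantee must also lose a term of order $\sqrt{m\ell}$.

**Example 4.** Let the $Y_i$ be independent and uniform on $\{2i-1,2i\}$, so that $\beta=1$. Suppose $\ell\ge20$ is an integer dividing $m$. The user cuts the text into $\ell$ equal blocks and makes each block all odd or all even, following its majority. There are only $2^\ell$ possible results, so every detector has $\mathbb P(\hat p\le\delta)\le(2/e)^\ell$.

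The cost is $m-\sum_{j\le\ell}|Z_j|$, where the $Z_j$ are independent sums of $m/\ell$ random signs. Hölder's inequality gives $\mathbb E|Z_j|\ge(\mathbb EZ_j^2)^{3/2}/(\mathbb EZ_j^4)^{1/2}\ge\sqrt{m/(3\ell)}$, and the cost has variance at most $m$. By Chebyshev's inequality, the cost is at most $m\beta-\frac14\sqrt{m\ell}$ with probability at least $1-10/\ell$.

### 2.4 Watermarking via ticket sampling

The key is a vector $(\xi_v)_{v\in\mathcal V}$ of independent $\mathrm{Poisson}(1/2)$ variables.

> **Algorithm 1** ($\mathtt{generate}$)
>
> For each $v$, create $\xi_v$ *genuine* tickets bearing $v$. Give each ticket an independent private mark, uniform on $(0,1]$. Then, for $i=1,\dots,m$:
>
> 1. Compute $\mu_i$, $b_i$ and $c_i$ from $Y_{:i-1}$, and start an empty pool.
> 2. For each $v\notin S(Y_{:i-1})$, add the genuine tickets for $v$ whose marks lie in $(b_{i-1}(v),b_i(v)]$.
> 3. For each $v$, add an independent $\mathrm{Poisson}\big((1-c_i(v)/2)\mu_i(v)\big)$ number of *filler* tickets bearing $v$.
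> 4. Let $Y_i$ be the token on a uniformly random ticket from the pool. If the pool is empty, draw $Y_i\sim\mu_i$.

> **Algorithm 2** ($\mathtt{detect}$)
>
> Given $\tilde y$, let $U=S(\tilde y)$ and $\xi(U)=\sum_{v\in U}\xi_v$. Return the probability that a $\mathrm{Poisson}(|U|/2)$ variable is at least $\xi(U)$.

For a fixed text, $\xi(U)$ has exactly this Poisson law, so the $p$-value is valid and needs no resampling. The generator is online and the detector is agnostic.

**Theorem 5.** *Algorithm 1 is distortion-free for every model and every $m$.*

*Proof.* The marks of the different tokens form independent Poisson processes of rate $1/2$ on $(0,1]$. Fix a response $y$ of positive probability under $p$. Consider the *forced run*, which computes $\mu_i$, $b_i$, $c_i$ and the set of earlier tokens from $y_{:i-1}$, whatever its own outputs were. The real run outputs $y$ exactly when the forced run does. The steps of the forced run read disjoint, deterministic parts of the Poisson processes, so they are independent.

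At step $i$, the number of genuine tickets for $v$ is Poisson with mean $c_i(v)\mu_i(v)/2$. With fillers, the total for $v$ is Poisson with mean $\mu_i(v)$, independently across $v$. Listed in random order, the pool therefore has $\mathrm{Poisson}(1)$ length and i.i.d. tokens with law $\mu_i$. So the output has law $\mu_i$ whatever the length. Hence $\mathbb P(Y=y)=\prod_i\mu_i(y_i)$. ∎

Given the response, each token's expected ticket count is shifted in exact proportion to its weight. Let $\kappa=(1-1/e)/2>0.316$.

**Lemma 6.** *For every response $y$ of positive probability and every nonempty $U\subseteq\mathcal V$,*
$$
\theta:=\mathbb E[\xi(U)\mid Y=y]=\frac{|U|}2+\kappa\sum_{v\in U}f_v(y).
$$
*Moreover, $\mathbb P(\xi(U)\le\theta-t\mid Y=y)\le\exp(-t^2/(4|U|))$ for all $t\ge0$.*

#### 2.4.1 Robustness to reordering, insertions and deletions

Lemma 6 holds for every set $U$, so it covers whatever the user publishes. We prove the lemma and the following theorem in Appendix C.

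**Theorem 7.** *Let $p$ be any model, let $Y$ come from Algorithm 1, and let $\tilde Y$ be conditionally independent of $\xi$ given $Y$. Then Algorithm 2 satisfies $\mathbb P(\hat p\le\delta\mid Y,\tilde Y)\ge1-\delta$ almost surely on the event*
$$
d_{\rm set}(Y,\tilde Y)\le m\beta(Y)-15\sqrt{m\ell}.\tag{3}
$$
*More generally, the same conclusion holds whenever $\tilde Y$ is nonempty and*
$$
\sum_{v\in S(\tilde Y)}f_v(Y)\ge10\sqrt{|S(\tilde Y)|\,\ell}.\tag{4}
$$

Compare (3) with (2). On every model with independent tokens, this one agnostic watermark comes within $17\sqrt{m\ell}$ edits, in $d_{\rm set}$, of the best distortion-free watermark designed for that model. By Example 4, no watermark can replace the constant $15$ by $1/4$. Condition (4) covers cropping: an excerpt is detected if its early tokens sufficiently outweigh its late ones.

#### 2.4.2 Handling multiple queries

As in [1], the provider can choose its key material at random for each query. It keeps $n$ independent keys and picks one uniformly for each response. Over $T$ adaptive queries, the transcript is within total variation distance $T^2/(2n)$ of an unwatermarked one, since the two have the same law given that no key is reused. The detector multiplies the smallest of its $n$ $p$-values by $n$. Theorem 7 then holds for a user who sees one response, with $\log(n/\delta)$ in place of $\ell$. Detection takes $n$ table lookups per token.

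### 2.5 Watermarking via Poisson clocks

Ticket sampling ignores repeated tokens. If the user must pay for each copy, the repeats can carry additional evidence.

The key now gives each token $v$ an independent unit-rate Poisson process with arrivals $\xi_{v,1}<\xi_{v,2}<\cdots$. Each token has a clock that starts at zero. At step $i$, the clocks advance at speeds $\mu_i(v)$ until one reaches its next arrival, and its token is output [10, 11]. Given the past, the distances to the next arrivals are i.i.d. standard exponentials, a property that memorylessness preserves at each step. So $v$ is output with probability $\mu_i(v)$, and the sampler is online and distortion-free for every model.

Let $g_{v,j}=1$ if $\xi_{v,j}$ is below the median of its distribution, and $g_{v,j}=-1$ otherwise. The detector knows $m$ and sets $L=\lceil\sqrt m\rceil$. For a count vector $x$ and a nonempty text $\tilde y$, define
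$$
\phi(x)=\sum_v\ \sum_{j\le\min\{x_v,L\}}g_{v,j},\qquad
\mathtt{detect}(\tilde y,\xi)=\exp\Big(-\frac{\max\{\phi(x(\tilde y)),0\}^2}{2L\,\mathtt{len}(\tilde y)}\Big).
$$
This $p$-value is valid by Hoeffding's inequality. Indeed, the inner sums are independent and centered, and $\sum_v\min\{x_v,L\}^2\le L\,\mathtt{len}(\tilde y)$.

**Theorem 8.** *Suppose the tokens are i.i.d. with law $\mu$. For $Z_v\sim\mathrm{Poisson}(m\mu(v))$, let*
$$
R=\sum_v\min_{k\in\mathbb Z_{\ge0}}\mathbb E|Z_v-k|.
$$
*(a) With probability at least $1-2\delta$, the clock watermark returns a $p$-value at most $\delta$ on every $\tilde y$ with $d_{\rm bag}(Y,\tilde y)\le R-10m^{3/4}\sqrt\ell$.*

*(b) There is a fixed text $y^\circ$ such that, for every distortion-free watermark, $d_{\rm bag}(Y,y^\circ)\le R+3\sqrt{m\ell}$ with probability at least $1-\delta$. Publishing $y^\circ$ gives $\mathbb P(\hat p\le\delta)\le\delta$.*

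The proof is in Appendix D. Part (a) holds for all $\tilde y$ at once, so it applies even to a user who knows the key.

For example, take $m$ uniform draws from $m$ tokens, with $\delta$ fixed. The optimal number of edits is $(1/e+o(1))m$ when duplicates are free, and $(2/e+o(1))m$ when they are charged.

## 3 Discussion

A distortion-free, agnostic watermark need not rely on token order, and ours has two costs for giving it up. First, the generator keeps a running exposure for each token. Theorem 2 shows that some departure from independent keys at each position is necessary. Second, the watermark potential $\alpha$ is replaced by $\beta$. Since $m\beta\le N$, a constant edit rate requires a vocabulary at least comparable in size to the response. On long or repetitive text whose order is intact, the watermarks of [1] can succeed where ticket sampling fails.

Our results are theoretical. We have not optimized constants or measured $\beta$ on trained models. Theorem 7 applies to those models, but the matching lower bounds need independence or foreseeability. Determining the optimal number of edits for general dependent models remains open, as does extending Theorem 8 beyond i.i.d. tokens.

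## A Proof of Lemma 1

The quantities $\mu_i$, $b_i$ and $c_i$ depend only on $y_{:i-1}$ by definition. Fix $v$ and drop it from the notation. Since $1+b_i=\min\{2,1/(1-q_i)\}$, we have
$$
1+b_i=\min\Big\{2,\frac{1+b_{i-1}}{1-\mu_i}\Big\}.
$$
Consider a step $i$ with $v\notin S(y_{:i-1})$. There are three cases.

- If $\mu_i=0$, then $b_i=b_{i-1}$ and $c_i=0$.
- If $0<2\mu_i\le1-b_{i-1}$, then $(1+b_i)(1-\mu_i)=1+b_{i-1}$. Hence $c_i=1+b_i$.
- If $2\mu_i>1-b_{i-1}$, then $b_i=1$ and $c_i=(1-b_{i-1})/\mu_i<2$.

In each case $c_i\in[0,2]$ and $c_i\mu_i=b_i-b_{i-1}$. The right side of (1) therefore telescopes. It equals $-b_m$ if $v$ is absent. If $v$ first occurs at position $i$, it equals $c_i-b_i$, which is $1$ in the second case and $(1-b_{i-1})/\mu_i-1$ in the third. These values agree with the definition of $f_v$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Theorem 2

**A random model.** Draw $a_1,a_1',\dots,a_m,a_m'$ independently and uniformly from $\mathcal V$, independently of the key. Let $\mu_i$ be uniform on $\{a_i,a_i'\}$. We first bound the detection probability averaged over this model. By conditioning on the shift and reindexing the key, we may assume $\tau=0$.

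For a key element $\zeta$ and $a\ne a'$, let $w_\zeta(a,a')$ be the indicator that $\Gamma(\zeta,\mathrm{Unif}\{a,a'\})=a$. Set $w_\zeta(a,a)=1/2$. Then $w_\zeta(a,a')+w_\zeta(a',a)=1$ almost surely, and $\mathbb E_\zeta w_\zeta(a,a')=1/2$.

Given the key, the tokens $Y_i$ are independent. The density of $Y_i$ with respect to the uniform distribution is $h_{\xi_i}$, where
$$
h_\zeta(a)=2\,\mathbb E_{a'}w_\zeta(a,a').
$$
Thus $\mathbb E_a h_\zeta(a)=1$ and $\mathbb E_\zeta h_\zeta(a)=1$.

For three tokens $a,a',a''$, put $r=w_\zeta(a,a')$, $s=w_\zeta(a',a'')$ and $t=w_\zeta(a'',a)$. Then
$$
r(1-t)+s(1-r)+t(1-s)=1-rst-(1-r)(1-s)(1-t)\le1.
$$
For independent uniform tokens, each term on the left has mean $\frac14\mathbb E_ah_\zeta(a)^2$. Hence $\mathbb E_ah_\zeta(a)^2\le4/3$.

Define the matrix $G(u,v)=\frac1N\mathbb E_\zeta[h_\zeta(u)h_\zeta(v)]$. It is positive semidefinite, fixes the all-ones vector, and has trace at most $4/3$. Its eigenvalues are therefore $\lambda_1=1$ and nonnegative numbers $\lambda_2,\dots,\lambda_N$ with sum at most $1/3$.

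**The second moment.** Let $Q$ be the law of $(\xi,z)$, where $z$ is uniform on $\mathcal V^m$ and independent of $\xi$. With respect to $Q$, the pair $(\xi,\tilde Y)$ has density
$$
\Lambda(\xi,z)=\mathbb E_\sigma\prod_{i\le m}h_{\xi_i}(z_{\sigma(i)}),
$$
where $\sigma$ is a uniform permutation of $[m]$. Square this and integrate over the independent key elements. For a uniform permutation $\rho$ of $[m]$, we get
$$
\mathbb E_Q\Lambda^2=\mathbb E_\rho\sum_{z\in\mathcal V^m}\prod_jG(z_j,z_{\rho(j)})
=\mathbb E_\rho\prod_{\text{cycles }C\text{ of }\rho}\ \sum_{r}\lambda_r^{|C|}.
$$
The last product is the sum of $\prod_j\lambda_{\chi(j)}$ over the colorings $\chi:[m]\to[N]$ that $\rho$ preserves. There are $m!/\prod_r k_r!$ colorings with class sizes $k_1,\dots,k_N$, and each is preserved with probability $\prod_r k_r!/m!$. Hence
$$
\mathbb E_Q\Lambda^2=\sum_{k_1+\dots+k_N=m}\prod_r\lambda_r^{k_r}
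\le\sum_{j\ge0}(\lambda_2+\dots+\lambda_N)^j\le\frac32.
$$
Validity gives $Q(\hat p\le\delta)\le\delta$. By Cauchy–Schwarz, the averaged detection probability is at most $\sqrt{3\delta/2}$.

**Fixing the model.** Call position $i$ *bad* if $a_i$ or $a_i'$ coincides with another of the $2m$ draws. This has probability at most $4m/N\le1/8$. By Markov's inequality, with probability at least $1/2$ there are at most $m/4$ bad positions. Some model with this property therefore has detection probability at most $2\sqrt{3\delta/2}=\sqrt{6\delta}$. In that model, each good position contributes $1$ to $m\beta$ and each bad position contributes at least $-1$. So $\beta\ge1/2$. ∎

For inverse transform sampling with a shared permutation, the decoder is distortion-free for each value of the permutation. The second moment bound then holds conditionally on the permutation, and the rest of the proof is unchanged.

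### B.2 Proof of Theorem 3

Let $H$ be the set of common tokens and let $S=S(Y)$. Foreseeability gives
$$
|S\triangle H|=\sum_{v\in S\setminus H}f_v-\sum_{v\in H\setminus S}f_v=m\beta(Y)-\sum_{v\in H}f_v.
$$
Put $e_i(v)=c_i(v)\mathbf 1\{v\in H\}\in[0,2]$. The function $e_i$ is determined by $Y_{:i-1}$, because $c_i(v)>0$ only if $v$ has been labelled by step $i$. By (1),
$$
\sum_{v\in H}f_v=\sum_{i\le m}\big(e_i(Y_i)-\mathbb E[e_i(Y_i)\mid Y_{:i-1}]\big).
$$
Given the past, each increment lies in an interval of length $2$. By the Azuma–Hoeffding inequality, the sum is below $-\sqrt{2m\ell}$ with probability at most $\delta$. This proves (2). In a non-repeating model neither text has duplicates, so $d_{\rm bag}=d_{\rm set}$.

(a) For independent tokens, $H=\{v:q_m(v)>1/2\}$ is deterministic. The claim follows from validity of the $p$-value.

(b) A common token that is absent has $\sum_i\mu_i(v)\ge q_m(v)\ge1/2$. There are at most $2m$ such tokens, so $|H|\le3m$.

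Rename the tokens by a uniform permutation $\pi$, independent of the key and the generator's private randomness. The generator is online, so we can postpone revealing $\pi(v)$ until $v$ first has positive probability. At that moment the label of $v$ is known, and $\pi(v)$ is conditionally uniform among the unused names.

The joint law is therefore unchanged if we deal names from an independent shuffled deck $(\sigma_1,\dots,\sigma_N)$, from the top for common tokens and from the bottom for rare ones. The published set is then $\{\sigma_1,\dots,\sigma_j\}$ for some $0\le j\le3m$. For each fixed $j$, this set is independent of the key. Its sorted listing thus receives a $p$-value at most $\delta$ with probability at most $\delta$. A union bound gives $(3m+1)\delta$ on average over $\pi$, and hence for some $\pi$. ∎

## C Analysis of ticket sampling

Here and in Appendix D we use Bernstein's inequality in the following form. Suppose independent variables each lie within $K$ of their means and have total variance at most $V$. Then each tail of their sum at distance $t$ from its mean has probability at most $\exp(-t^2/(2V+2Kt/3))$. A $\mathrm{Poisson}(\lambda)$ variable obeys the same bound with $V=\lambda$ and $K=1$.

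### C.1 Proof of Lemma 6

Use the forced run for $y$ from the proof of Theorem 5. Write $\xi(U)=X_0+X_1+\dots+X_m$. For $i\ge1$, $X_i$ counts the genuine tickets in pool $i$ that bear a token of $U$, and $X_0$ counts those never released. Put
$$
\lambda_i=\sum_{v\in U}\frac{c_i(v)\mu_i(v)}2,\qquad a_i=\frac{c_i(y_i)}2\,\mathbf 1\{y_i\in U\}.
$$
Both numbers lie in $[0,1]$.

The event $\{Y=y\}$ is an intersection of events that each concern one step. So $X_0,\dots,X_m$ remain independent given $Y=y$, and $X_0$ remains Poisson with mean $|U|/2-\sum_i\lambda_i$. All expectations below are conditional on $Y=y$.

List pool $i$ in random order, with the drawn ticket first. The output is independent of the length $M$ of the list and of the entries after the first. After conditioning, $M$ is therefore still $\mathrm{Poisson}(1)$. The first entry, if there is one, counts toward $X_i$ with probability $a_i$. Each later entry counts independently with probability $\lambda_i$.

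For $M'=\max\{M-1,0\}$ we have $\mathbb EM'=1/e$ and $\mathbb E[M'(M'-1)]=1-2/e$. Hence
$$
\mathbb EX_i=\Big(1-\frac1e\Big)a_i+\frac{\lambda_i}e,\qquad
\mathbb E[X_i(X_i-1)]=\frac2e\,a_i\lambda_i+\Big(1-\frac2e\Big)\lambda_i^2.
$$
Summing the means and applying (1) gives
$$
\theta=\frac{|U|}2+\Big(1-\frac1e\Big)\sum_i(a_i-\lambda_i)=\frac{|U|}2+\kappa\sum_{v\in U}f_v(y).
$$
In particular $\theta\le|U|$.

For the tail, note that $\frac2ea_i\lambda_i\le(1-\frac1e)a_i+(\frac3e-1)\lambda_i$ and $\lambda_i^2\le\lambda_i$. So $\mathbb E[X_i(X_i-1)]\le\mathbb EX_i$, that is, $\mathbb EX_i^2\le2\,\mathbb EX_i$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain
$$
\mathbb Ee^{-sX_i}\le\exp\big((-s+s^2)\,\mathbb EX_i\big)\qquad(s\ge0).
$$
The Poisson variable $X_0$ satisfies the same bound. Markov's inequality now bounds the probability of $\xi(U)\le\theta-t$ by $\exp(-st+s^2|U|)$. Take $s=t/(2|U|)$. ∎

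### C.2 Proof of Theorem 7

Condition on $(Y,\tilde Y)$, and let $U=S(\tilde Y)$ and $u=|U|$. The conditional law of $\xi$ is its law given $Y$ alone, so Lemma 6 applies to $U$.

Assume (4). With probability at least $1-\delta$,
$$
\xi(U)-\frac u2\ge(10\kappa-2)\sqrt{u\ell}\ge t,\qquad\text{where }t:=1.1\sqrt{u\ell}.
$$
The weights are at most $1$, so (4) implies $u\ge10\sqrt{u\ell}$ and hence $t\le0.11u$. Bernstein's inequality for $\mathrm{Poisson}(u/2)$ gives
$$
\hat p\le\exp\Big(-\frac{t^2}{u+2t/3}\Big)\le\exp\Big(-\frac{1.21\,\ell}{1.08}\Big)\le\delta.
$$

Now assume (3). Since $|f_v|\le1$,
$$
\sum_{v\in U}f_v\ge m\beta(Y)-d_{\rm set}(Y,\tilde Y)\ge15\sqrt{m\ell}.
$$
So $U$ is nonempty. Also $u\le m+d_{\rm set}(Y,\tilde Y)\le2m$. As $15>10\sqrt2$, condition (4) follows. ∎

## D Analysis of Poisson clocks

**Proof of Theorem 8.** For i.i.d. tokens the clocks run at constant speeds. Thus $Y$ lists the tokens of the first $m$ points of the collection $\{\xi_{v,j}/\mu(v):\mu(v)>0\}$.

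Realize $Z_v$ as the number of $j$ with $\xi_{v,j}\le m\mu(v)$. These variables are independent, and they count the points of the same collection up to time $m$. Of two initial segments of the collection, one contains the other. Therefore
$$
\|x(Y)-Z\|_1=|M-m|,\qquad\text{where }M=\sum_vZ_v\sim\mathrm{Poisson}(m).\tag{5}
$$

Let $r_{v,j}=\mathbb P(Z_v\ge j)$, which is nonincreasing in $j$. For an integer $k\ge0$,
$$
\mathbb E|Z_v-k|=\sum_{1\le j\le k}(1-r_{v,j})+\sum_{j>k}r_{v,j}.
$$
The minimum over $k$ is attained at a median of $Z_v$ and equals $\sum_{j\ge1}\min\{r_{v,j},1-r_{v,j}\}$. Taking $k=0$ shows that $R\le m$.

(a) Put $s=m^{3/4}\sqrt\ell$. We may assume $10s\le R$, since otherwise there is nothing to prove. Then $s\le m/10$ and $m\ge10^4$.

Apply the distribution function of $\xi_{v,j}$ to $\xi_{v,j}$ to obtain a uniform variable $W$. Almost surely, $g_{v,j}=\operatorname{sign}(1/2-W)$, and $Z_v\ge j$ exactly when $W\le r_{v,j}$. Hence
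$$
\mathbb E[g_{v,j}\mathbf 1\{Z_v\ge j\}]=\min\{r_{v,j},1-r_{v,j}\}.
$$
So $R-\mathbb E\phi(Z)$ is the sum of these terms over all $v$ and all $j>L$.

Fix $v$ and put $\lambda=m\mu(v)$. If $\lambda\ge L/2$, the contribution of $v$ is at most $\mathbb E|Z_v-\lambda|\le\sqrt\lambda\le\lambda\sqrt{2/L}$. If $\lambda<L/2$, it is at most
$$
\mathbb E\max\{Z_v-L,0\}\le\frac{\mathbb E(Z_v-\lambda)^2}{4(L-\lambda)}\le\frac{\lambda}{2L}\le\lambda\sqrt{2/L}.
$$
Summing over $v$ gives $\mathbb E\phi(Z)\ge R-m\sqrt{2/L}\ge R-\sqrt2\,s$.

The variable $\phi(Z)$ is a sum over $v$ of independent terms, each within $2L$ of its mean. Its variance is at most $\sum_v\mathbb E\min\{Z_v,L\}^2\le Lm\le2m^{3/2}$. Bernstein's inequality gives
$$
\mathbb P\big(\phi(Z)\le\mathbb E\phi(Z)-3s\big)\le\delta,\qquad
\mathbb P(|M-m|\ge2s)\le2e^{-1.5\sqrt m\,\ell}\le\delta.
$$

Suppose neither event occurs, and let $d_{\rm bag}(Y,\tilde y)\le R-10s$. The function $\phi$ is $1$-Lipschitz for $\|\cdot\|_1$, so (5) gives
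$$
\phi(x(\tilde y))\ge(10-\sqrt2-3-2)s>\sqrt8\,s.
$$
Also $\mathtt{len}(\tilde y)\le2m$, so $2L\,\mathtt{len}(\tilde y)\le8m^{3/2}$. The $p$-value is therefore at most $e^{-\ell}=\delta$.

(b) Let the counts of $y^\circ$ be minimizers in the definition of $R$. By (5),
$$
\mathbb E\,d_{\rm bag}(Y,y^\circ)\le R+\mathbb E|M-m|\le R+\sqrt m.
$$
This expectation depends only on the law of $Y$, so the bound holds for every distortion-free watermark. Changing one token of $Y$ changes the distance by at most $2$. By McDiarmid's inequality, the distance exceeds $R+\sqrt m+\sqrt{2m\ell}$ with probability at most $\delta$. Since $\ell\ge1$, this threshold is at most $R+3\sqrt{m\ell}$. Finally, $y^\circ$ is a fixed text, so validity gives $\mathbb P(\hat p\le\delta)\le\delta$. ∎
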